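\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\ttl}[1]{\mbox{}\textup{\textbf{(#1):}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dmax}{d_{\max}}

\begin{document}

\title{Laplacian averaging stabilizes the Arrow--Hurwicz method}
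\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Arrow--Hurwicz method can oscillate forever on programs that are not strictly convex. Its distributed versions are therefore modified, or read out through running time-averages. We show that, for programs with coupled constraints, distributing the method is enough to remove the oscillation. If the solution is unique, or if no constraint involves all the agents, then the plain subgradient dynamics with Laplacian averaging of the multipliers converges in the last iterate. This holds for any $N\ge2$ agents and nonsmooth convex data when the consensus stepsize decays slowly. For smooth data, a fixed digraph and a unique solution, a constant consensus stepsize suffices if it is below a hitting time of the network. The threshold is sharp for stability on undirected graphs, and it is met automatically when there are at least three agents per constraint. On generic linear programs, a small constant learning rate gives linear convergence to the exact solution, although the agents need never agree on the multipliers.
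\end{abstract}

\section{Introduction}

Many network problems ask agents to minimize a sum of private costs while sharing a few resources. In the simplest distributed strategy, each agent keeps its own vector of resource prices, takes a subgradient step on its decision, adjusts its prices by its own excess demand, and averages them with its neighbors. Mateos-N\'u\~nez and Cort\'es~\cite{MC} analyzed this dynamics and bounded the saddle-point evaluation error of its running time-averages. Our objective is to determine when the decisions themselves converge.

The centralized method suggests a negative answer, since it spirals away from the solution of a linear program with one variable. The usual analyses treat the disagreement among the prices as a further error. We show that the disagreement is a source of damping, and that in most problems it is strong enough to make the method converge.

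\subsubsection*{Literature review}
The centralized iteration goes back to~\cite{AHU}, and its time-averages are studied in~\cite{NO}. Its failure without strict convexity is analyzed in~\cite{HL} in continuous time and in~\cite{HXY} in discrete time. For coupled constraints, the consensus-based methods of~\cite{MC,CNS,FMGP} recover the decisions by averaging over time. Removing this step is known as primal recovery without averaging. It has been achieved by changing the algorithm: through local optimization subproblems and edge variables~\cite{NN}, augmented Lagrangians and auxiliary states~\cite{FNNP,LS,QL}, or exact penalties~\cite{RC}. We know of no last-iterate result for the unmodified dynamics that covers linear programs.

The closest mechanism is that of You and Mallada~\cite{YM} and Zheng, Loizou, You and Mallada~\cite{ZLYM}, who damp saddle-point dynamics by attaching a virtual copy to each variable. Such a copy acts like an agent with no data. The discrete-time results of~\cite{ZLYM} concern unconstrained bilinear and strongly convex-concave functions. Here nothing is added to the dynamics, and every agent may take part in every constraint. That diffusive coupling can quench dissimilar oscillators is known in physics as amplitude death~\cite{MS}.

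Several other ideas that we use have known counterparts. Consensus acts as a quadratic penalty in decentralized gradient descent~\cite{YLY}. Slowly vanishing regularization selects particular solutions~\cite{AC}, and small perturbations of the cost of a linear program preserve optimality~\cite{MM}. Limits of empirical measures are used to study subgradient methods in~\cite{BPR}. Our count of oscillating agents is a Shapley--Folkman type argument, as in~\cite{AE}.

\subsubsection*{Statement of contributions}
We study the Consensus-based Saddle-Point (Sub-)Gradient (C-SP-SG) algorithm of~\cite{MC} for $N$ agents with local decisions and $m$ coupled constraints. Our main result, Theorem~\ref{th:main}, proves that the estimates approach the set of saddle points, and identifies the solutions that the network selects. The key observation is that uniqueness of the solution rules out oscillations in which the agents agree: two agents oscillating in step could shift their decisions in opposite directions and produce a second solution. Every oscillation thus creates disagreement, which dissipates energy.

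For smooth data we compare this dissipation with the energy injected by the explicit steps, and obtain a threshold given by a hitting time. In particular, the algorithm of~\cite{MC}, with its original stepsizes and on any fixed strongly connected weight-balanced digraph, solves every smooth program with a unique solution and $N\ge3m$ in the last iterate (Corollary~\ref{cor:original}). For linear programs we prove exact linear convergence with a constant learning rate (Theorem~\ref{th:lp}). With a small initial learning rate, the multipliers need no truncation. These results bear on three directions left open in~\cite{MC}: convergence of the cost, intrinsic boundedness, and the choice of learning rates. Finally, we show that the threshold and the upper limit on the decay of the learning rates cannot be improved (Proposition~\ref{pr:sharp}). For instance, with a constant consensus stepsize, the customary square-summable learning rates can fail.

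\section{Preliminaries}

This section fixes notation and collects facts on digraphs and duality.

\subsection{Notational conventions}
Norms are Euclidean, and inequalities between vectors are entrywise. A vector $y\in(\R^m)^N$ has a block $y^i\in\R^m$ for each agent and a slice $y_l\in\R^N$ for each constraint. An $N\times N$ matrix acts on $y$ slice by slice. The \emph{agreement space} consists of the vectors $\one\otimes\lambda$, and $\Pi=\Id-\frac1N\one\one^\top$ projects onto its orthogonal complement. The projection $\cP_{\mathcal C}$ onto a closed convex set satisfies
\begin{equation}\label{eq:proj}
\ip{x-\cP_{\mathcal C}(x)}{x'-\cP_{\mathcal C}(x)}\le0\qquad\text{for all }x'\in\mathcal C.
\end{equation}
Positive constants $c$, $C$, and those in $O(\cdot)$, may change from line to line. They never depend on time or on the size of the learning rate.

\subsection{Graph theory}
A digraph with weights $\mathsf a_{ij}\ge0$ has Laplacian $(Lx)_i=\sum_j\mathsf a_{ij}(x_i-x_j)$. It is weight-balanced if $\one^\top L=0$, and then $\ip{x}{Lx}=\frac12\sum_{i,j}\mathsf a_{ij}(x_i-x_j)^2$. If the weighted out-degrees are at most $\dmax$, the Cauchy--Schwarz inequality gives
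\begin{equation}\label{eq:lap}
\|Lx\|^2\le2\dmax\ip{x}{Lx},\qquad
\|x-\sigma Lx\|^2\le\|x\|^2-2\sigma(1-\sigma\dmax)\ip{x}{Lx}.
\end{equation}
Suppose that the digraph is also strongly connected. The pseudoinverse $L^+$ then inverts $L$ on $\one^\perp$ and annihilates $\one$. The formula $\|y\|_L^2=\ip{y}{L^+y}$ defines a seminorm that vanishes exactly on the agreement space. For a nonempty set $S$ of agents, let
\begin{equation}\label{eq:tau}
\tau(S)=\min\Big\{\tfrac1N\|y\|_L^2:\ y\in\R^N\text{ vanishes outside }S,\ \tfrac1N\textstyle\sum_iy_i=1\Big\},
\qquad \tau_m=\min_{|S|\le m}\tau(S).
\end{equation}
Consider the continuous-time random walk with jump rates $\mathsf a_{ij}$. Its expected times to hit $S$ form the vector $h\ge0$ with $h_i=0$ on $S$ and $(Lh)_i=1$ outside $S$. The second part of the next result is a classical extremal principle, cf.~\cite[Ch.~3]{AF}.

\begin{lemma}\ttl{Hitting times}\label{le:tau}
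We have $\tau(S)\ge\frac{N-|S|}{2\dmax|S|}$. If $L$ is symmetric, then $\tau(S)=\frac1N\sum_ih_i$, and a minimizer in~\eqref{eq:tau} is positive on $S$.
\end{lemma}
\begin{proof}
For admissible $y$, apply~\eqref{eq:lap} to $x=L^+y$. This gives $2\dmax\|y\|_L^2\ge\|y-\one\|^2\ge N^2/|S|-N$. Next, $y=\one-Lh$ is admissible and is at least $1$ on $S$. The vector $L^+y=-\Pi h$ equals $\frac1N\sum_ih_i$ on $S$. For symmetric $L$ this is the optimality condition in~\eqref{eq:tau}, and it gives the stated value.
\end{proof}

\subsection{Optimization and saddle points}
Let $N\ge2$. Agent $i$ has a nonempty compact convex set $\cW_i$ and functions $f^i,g^i_1,\dots,g^i_m$ that are convex on a neighborhood of $\cW_i$. Put $\cW=\prod_i\cW_i$, $f(w)=\sum_if^i(w^i)$ and $g(w)=(g^1(w^1),\dots,g^N(w^N))$. We consider
\begin{equation}\label{eq:problem}
f^*=\min_{w\in\cW}f(w)\quad\text{s.t.}\quad\sum_{i=1}^Ng^i(w^i)\le0,
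\end{equation}
and assume throughout that $\sum_ig^i(\tilde w^i)<0$ for some $\tilde w\in\cW$. Define
\[
\phi(w,z)=f(w)+\ip{z}{g(w)},\qquad\cL(w,\lambda)=\phi(w,\one\otimes\lambda).
\]
The primal and dual optimal sets $\cW^*$ and $\Lambda^*$ are nonempty, compact and convex. Let
\[
\cZ=\{\lambda\in\R^m:\lambda\ge0,\ \|\lambda\|\le r\},\qquad\text{where }\max_{\lambda\in\Lambda^*}\|\lambda\|<r\le\infty.
\]
Since the ball contains $\Lambda^*$ in its interior, the saddle points of $\cL$ on $\cW\times\cZ$ are exactly the points of $\cW^*\times\Lambda^*$.

\section{Saddle-point dynamics for coupled constraints}

Here we state the algorithm and our hypotheses, and describe the limit of the estimates.

\subsection{The dynamics}
Starting in $\cW\times\cZ^N$, the agents execute
\begin{equation}\label{eq:dyn}
\begin{aligned}
w_{t+1}&=\cP_{\cW}(w_t-\eta_td_t),\qquad d_t\in\partial_w\phi(w_t,z_t),\\
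z_{t+1}&=\cP_{\cZ^N}\big(z_t-\sigma_tL_tz_t+\eta_tg(w_t)\big).
\end{aligned}
\end{equation}
The learning rates and consensus stepsizes are constant on epochs of doubling length:
\begin{equation}\label{eq:steps}
\eta_t=\eta_12^{-ak},\qquad\sigma_t=\sigma_12^{-bk}\qquad\text{for }2^k\le t<2^{k+1},
\end{equation}
where $0\le b<1$ and $a\ge b$. We write $\gamma_t=\eta_t/\sigma_t$ and $\W_t=\Id-\sigma_tL_t$. The C-SP-SG algorithm with the Doubling Trick of~\cite{MC} is the case $\eta_1=1$, $a=1/2$, $b=0$, $r<\infty$.

\begin{assumption}\ttl{Network}\label{as:net}
The $L_t$ are Laplacians of weight-balanced digraphs with out-degrees at most $\dmax<1/\sigma_1$. As $K\to\infty$, the averages $\frac1K\sum_{s=t}^{t+K-1}L_s$ converge, uniformly in $t$, to the Laplacian $L$ of a strongly connected digraph.
\end{assumption}

This standing assumption covers all periodic, jointly connected sequences of weight-balanced digraphs. We work in one of two regimes:
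\begin{itemize}
\item[(N)] $b>0$, with no smoothness assumption.
\item[(S)] $b=0$, $L_t=L$ for all $t$, and all $f^i$, $g^i_l$ have Lipschitz gradients on $\cW_i$.
\end{itemize}
We put $\sigma_\infty=0$ in regime (N) and $\sigma_\infty=\sigma_1$ in regime (S).

\begin{assumption}\ttl{Uniqueness or partial participation}\label{as:up}
At least one of the following holds.
\begin{itemize}
\item[(U)] Problem~\eqref{eq:problem} has a unique solution.
\item[(P)] For each constraint $l$ there is a nonempty proper subset $S_l$ of the agents such that $g^i_l$ is constant for $i\notin S_l$.
\end{itemize}
\end{assumption}

Condition (U) holds for almost every linear term added to the cost, because the optimal value is concave in that term and hence almost everywhere differentiable. Condition (P) can always be arranged by letting one agent simulate an additional idle node.

\subsection{The solutions selected by the network}
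Consider the allocations of the resources that support an optimal decision,
\[
\cQ=\Big\{q\in(\R^m)^N:\ \textstyle\sum_iq^i=0\text{ and }g(w)\le q\text{ for some }w\in\cW^*\Big\}.
\]
This set is nonempty, compact and convex, and $L^+$ is strongly monotone on it. Hence there is a unique $q^*\in\cQ$ with
\begin{equation}\label{eq:vi}
\ip{L^+q^*}{q-q^*}\ge0\qquad\text{for all }q\in\cQ.
\end{equation}
On an undirected graph, $q^*$ minimizes $\|q\|_L^2$, the energy of the electrical flow that transports the allocation. We define
\[
\cX^*=\{(w,\one\otimes\lambda):\ w\in\cW^*,\ g(w)\le q^*,\ \lambda\in\Lambda^*\},\qquad
V_t=\tfrac12\dist\big((w_t,z_t),\cX^*\big)^2.
\]

\section{Convergence analysis}

The analysis proceeds as follows. Section~\ref{sec:bounds} bounds the estimates and shows that $V_t$ grows by at most $O(\eta_t\gamma_t)$ per step. We need the sign of the change at this order, averaged over many oscillations. To find it, Section~\ref{sec:laws} describes the statistics of long pieces of trajectory and derives a balance between dissipated and injected energy. Section~\ref{sec:exchange} bounds the dissipation from below, and Section~\ref{sec:conv} concludes.

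\subsection{Bounds on the estimates and on the energy}\label{sec:bounds}

The proof of our first result is in the Appendix.

\begin{lemma}\ttl{Boundedness and disagreement}\label{le:bounded}
For every $R_1>0$ there are $R>0$ and $\bar\eta\in(0,\infty]$, with $\bar\eta=\infty$ if $r<\infty$, such that the following holds. If $\|z_1\|\le R_1$ and $\eta_1<\bar\eta$, then $\|z_t\|\le R$ for all $t$, and $\|\Pi z_t\|\le R\gamma_t$ for all large $t$.
\end{lemma}

Fix $R$. A \emph{window} is a piece $t_0\le t\le t_0+T$ of a trajectory of~\eqref{eq:dyn}, generated with constant stepsizes $\eta$ and $\sigma$, on which $\|z_t\|\le R$ and $\|\Pi z_t\|\le R\gamma$, where $\gamma=\eta/\sigma\le1$. We require $\sigma\le\sigma_1$ in regime (N) and $\sigma=\sigma_1$ in regime (S). On a window, define
\begin{gather*}
\xi_t=\Pi z_t/\gamma,\qquad q_t=L_t\xi_t,\qquad v_t=(w_{t+1}-w_t)/\eta,\qquad u_t=(z_{t+1}-z_t)/\eta,\\
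n_t=g(w_t)-q_t-u_t.
\end{gather*}
Then $z_{t+1}=\cP_{\cZ^N}(z_t+\eta(g(w_t)-q_t))$. All these vectors, and $d_t$, are bounded uniformly over windows. Moreover, $\sum_iq_t^i=0$, and $n_t$ is normal to $\cZ^N$ at $z_{t+1}$. The subgradient inequality gives, for every $w'\in\cW$,
\begin{equation}\label{eq:primal}
\frac{\|w_{t+1}-w'\|^2-\|w_t-w'\|^2}{2\eta}\le\phi(w',z_t)-\phi(w_t,z_t)+O(\eta).
\end{equation}

\begin{lemma}\ttl{Energy change in one step}\label{le:step}
On a window,
\begin{equation}\label{eq:step}
V_{t+1}-V_t\le-\eta\gamma\ip{\xi_t}{q_t-q^*}+\eta^2\beta_t,
\end{equation}
where $\beta_t=O(1)$. In particular, $V_{t+1}-V_t\le C\eta\gamma$. In regime (S), for $t>t_0$, we have $\beta_t\le\frac12\|v_{t-1}\|^2+\frac12\|u_{t-1}\|^2+O(\eta)$.
\end{lemma}
\begin{proof}
Put $X_t=(w_t,z_t)$, $D_t=(v_t,u_t)$ and $F_t=(d_t,q_t-g(w_t))$, so that $X_{t+1}$ is the projection of $X_t-\eta F_t$. Let $X^*=(w^*,\one\otimes\lambda^*)$ be the point of $\cX^*$ nearest to $X_t$. By~\eqref{eq:proj},
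\[
V_{t+1}-V_t\le-\eta\ip{F_t}{X_t-X^*}+\eta^2\beta_t,\qquad\beta_t:=-\ip{F_t}{D_t}-\tfrac12\|D_t\|^2.
\]
Using convexity, $\cL(w_t,\lambda^*)\ge f^*$, $z_t\ge0$ and $g(w^*)\le q^*$, we get
\[
\ip{F_t}{X_t-X^*}\ge\cL(w_t,\lambda^*)-\phi(w^*,z_t)+\ip{z_t}{q_t}\ge\ip{z_t}{q_t-q^*}=\gamma\ip{\xi_t}{q_t-q^*}.
\]
This proves~\eqref{eq:step}. Next, test the projection of step $t-1$ with the point $X_{t+1}$. This gives $\ip{D_{t-1}+F_{t-1}}{D_t}\ge0$, so
\[
\beta_t\le\ip{D_{t-1}+F_{t-1}-F_t}{D_t}-\tfrac12\|D_t\|^2\le\tfrac12\|D_{t-1}+F_{t-1}-F_t\|^2.
\]
In regime (S) the last vector equals $(v_{t-1},\W u_{t-1})+O(\eta)$, where $\W=\Id-\sigma L$ has norm one.
\end{proof}

\subsection{Statistics of long windows}\label{sec:laws}

Consider a sequence of windows with $T\eta\to\infty$, $\gamma\to0$ and $\sigma\to\sigma_\infty$. In each one, draw $t$ uniformly from $\{t_0,\dots,t_0+T-1\}$. Along a subsequence, the bounded random vectors $(w_t,z_t,\xi_t,q_t,v_t,u_t,n_t)$ converge in distribution to some $(w,z,\xi,q,v,u,n)$, whose distribution we call a \emph{limit law}. Relations between these random vectors are understood almost surely. We have
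\[
z=\one\otimes\lambda,\qquad\textstyle\sum_iq^i=0,\qquad g(w)=u+q+n,
\]
and each $n^i$ is normal to $\cZ$ at $\lambda$, because the normal cone has a closed graph.

We write $\bar w,\bar\lambda,\bar q$ for expectations, and use a hat for conditional expectation given $(w,\lambda)$. Constraint $l$ is \emph{priced} if $\bar\lambda_l>0$. Otherwise it is \emph{unpriced}, and then $\lambda_l=0$. If a sequence $\Psi_t$ is bounded uniformly over the windows, the average of $(\Psi_{t+1}-\Psi_t)/\eta$ is $O(1/(T\eta))$ and tends to zero. We refer to this as \emph{telescoping} $\Psi_t$.

\begin{lemma}\ttl{Structure of limit laws}\label{le:law}
Every limit law has the following properties.
\begin{enumerate}
\item[(i)] $(\bar w,\bar\lambda)\in\cW^*\times\Lambda^*$.
\item[(ii)] $\hat u=\one\otimes\omega$, where $\E\omega=0$ and $\omega_l=0$ for unpriced $l$.
\item[(iii)] The vector $p=\hat u+\hat q$ satisfies $p\ge g(w)$, with equality in the priced slices. Moreover, $f(w)=f^*-N\ip{\bar\lambda}{\omega}$, $g(\bar w)\le\bar q$ and $\bar q\in\cQ$.
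\item[(iv)] If $\omega=0$, then $(w,\lambda)\in\cW^*\times\Lambda^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w'\in\cW$, $\lambda'\in\cZ$ and $z'=\one\otimes\lambda'$. Telescoping $\|z_t-z'\|^2$ gives $\E\ip{z-z'}{u}=0$, that is,
\begin{equation}\label{eq:normal}
\E\cL(w,\lambda)-\E\cL(w,\lambda')=\E\ip{z-z'}{n}\ge0.
\end{equation}
Together with Jensen's inequality and the average of~\eqref{eq:primal}, this yields
\begin{equation}\label{eq:chain}
\cL(\bar w,\lambda')\le\E\cL(w,\lambda')\le\E\cL(w,\lambda)\le\cL(w',\bar\lambda),
\end{equation}
which proves (i).

For (ii), telescoping $z_t$ gives $\E u=0$. Let $\ell$ be a linear functional with $\ell(z)=0$, and let $\theta$ be a Lipschitz function. The increment of $\theta(w_t,z_t)\ell(z_t)$, divided by $\eta$, is $\theta(w_t,z_t)\ell(u_t)+O(|\ell(z_{t+1})|)$. Hence $\E[\theta(w,z)\ell(u)]=0$ for all such $\theta$, and $\ell(\hat u)=0$. Apply this to $\ell(z)=z^i_l-z^j_l$, and to $\ell(z)=z^i_l$ for unpriced $l$.

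For (iii), take $(w',\lambda')=(\bar w,\bar\lambda)$, so that every term in~\eqref{eq:chain} equals $f^*$. Since $\cL(\cdot,\bar\lambda)\ge f^*$, we get $\cL(w,\bar\lambda)=f^*$. By~\eqref{eq:normal}, the nonnegative quantities $\ip{\lambda-\bar\lambda}{n^i}$ vanish, so $n^i$ is also normal to $\cZ$ at $\bar\lambda$. As $\|\bar\lambda\|<r$, this means that $n\le0$ and $n_l=0$ for priced $l$. Now $p=g(w)-\hat n$ and $\sum_ip^i=N\omega$ give the claims on $p$ and $f(w)$. Also, $g(\bar w)\le\E p=\bar q$, so $\bar q\in\cQ$.

For (iv), part (iii) shows that $w$ is feasible, $f(w)=f^*$ and $\cL(w,\lambda)=f^*$. Let $\psi\ge0$ be smooth, and telescope $\frac12\psi(z_t)\|w_t-w'\|^2$. By~\eqref{eq:primal},
\[
0\le\E\big[\psi(z)(\cL(w',\lambda)-f^*)\big]+\tfrac12\E\big[\|w-w'\|^2\ip{\nabla\psi(z)}{u}\big].
\]
The last term vanishes because $\hat u=0$. Hence $\cL(w',\lambda)\ge f^*$ almost surely. Letting $w'$ range over a countable dense subset of $\cW$ gives $\lambda\in\Lambda^*$.
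\end{proof}

The vector $y=p-\bar q$ describes how the agents' use of the resources fluctuates. Its network average $\frac1N\sum_iy^i$ is the common price velocity $\omega$. The next result compares the two on windows that lose little energy.

\begin{lemma}\ttl{Energy balance}\label{le:balance}
If $V_{t_0+T}\ge V_{t_0}-\gamma$ on every window of the sequence, then
\begin{equation}\label{eq:balance}
\E\|y\|_L^2+\|\bar q-q^*\|_L^2\le\sigma_\infty N\,\E\|\omega\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Sum~\eqref{eq:step} over a window, divide by $T\eta\gamma$, and pass to the limit. In both regimes,
\begin{equation}\label{eq:raw}
\E\ip{\xi}{q-q^*}\le\tfrac12\sigma_\infty\E\big(\|u\|^2+\|v\|^2\big).
\end{equation}

We first bound the left side from below. We claim that $\E[q\mid w,\lambda,\xi]=L\xi$. This is immediate in regime (S). In regime (N), the vector $(w_t,z_t,\xi_t)$ moves by $O(\sigma)$ per step. For Lipschitz $\theta$, splitting the window into blocks of $K$ steps shows that the average of $\theta(w_t,z_t,\xi_t)(L_t-L)\xi_t$ is
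\[
O\Big(K\sigma+\frac KT+\sup_t\Big\|\frac1K\sum_{s=t}^{t+K-1}L_s-L\Big\|\Big).
\]
The claim follows by passing to the limit law and then letting $K\to\infty$. Thus $\hat q=L\hat\xi$, and Jensen's inequality gives
\[
\E\ip{\xi}{q-q^*}=\E\ip{\xi}{L\xi-q^*}\ge\E\ip{L^+\hat q}{\hat q-q^*}
=\E\|\hat q-q^*\|_L^2+\ip{L^+q^*}{\bar q-q^*}.
\]
The last term is nonnegative by~\eqref{eq:vi}. The preceding one is the left side of~\eqref{eq:balance}, since $y$ and $\hat q-\bar q$ differ by an agreement vector.

It remains to bound the right side of~\eqref{eq:raw} in regime (S). Nonexpansiveness of the projection gives $\|u_t\|\le\|\W u_{t-1}\|+O(\eta)$, so $\E\|u\|^2\le\E\|\W u\|^2$. By~\eqref{eq:lap}, $u$ lies in the agreement space, and so $\ip{u}{q}=0$. From~\eqref{eq:proj},
\[
\|u_t\|^2\le\ip{u_t}{g(w_t)-q_t},\qquad\|v_t\|^2\le-\ip{v_t}{d_t}.
\]
Telescoping $\phi(w_t,z_t)$ gives $-\E\ip{v}{\nabla_w\phi(w,z)}=\E\ip{u}{g(w)}$. Therefore each of $\E\|u\|^2$ and $\E\|v\|^2$ is at most
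\[
\E\ip{u}{g(w)}=\E\ip{\hat u}{g(w)}=\E\ip{\hat u}{p}=N\,\E\|\omega\|^2,
\]
where we used Lemma~\ref{le:law}(ii) and (iii).
\end{proof}

\subsection{Oscillation forces disagreement}\label{sec:exchange}

We now prove an inequality in the direction opposite to~\eqref{eq:balance}. This is where we use Assumption~\ref{as:up} and the presence of a second agent.

\begin{proposition}\ttl{Lower bound on the dissipation}\label{pr:exchange}
Under Assumption~\ref{as:up}, there is $\sigma^*>0$, depending only on problem~\eqref{eq:problem} and on $L$, such that every limit law satisfies
\begin{equation}\label{eq:exchange}
\|y\|_L^2\ge\sigma^*N\|\omega\|^2.
\end{equation}
One can take $\sigma^*\ge\tau_m$ under (U), and $\sigma^*\ge\min_l\tau(S_l)$ under (P).
\end{proposition}
\begin{proof}
If the slice $y_l$ vanishes outside $S$, then $\|y_l\|_L^2\ge\tau(S)N\omega_l^2$ by~\eqref{eq:tau}. Only priced slices contribute to $\|\omega\|$. For these, $y^i_l=g^i_l(w^i)-\E g^i_l(w^i)$, which under (P) vanishes outside $S_l$. Since $\tau(S_l)>0$ by Lemma~\ref{le:tau}, this settles case (P).

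Assume (U), with solution $w^*=\bar w$. The random point $\pi^i=(w^i,f^i(w^i),p^i)$ lies in the closed convex set
\[
\mathcal C_i=\{(w',\alpha,p'):\ w'\in\cW_i,\ \alpha\ge f^i(w'),\ p'\ge g^i(w')\}.
\]
Its mean is $\bar\pi^i=(w^{*i},f^i(w^{*i}),\bar q^i)$. Indeed, $\E f(w)=f^*$ forces equality in each of the inequalities $\E f^i(w^i)\ge f^i(w^{*i})$. Let $\cD_i$ be the subspace of directions $\delta$ with $\bar\pi^i\pm s\delta\in\mathcal C_i$ for small $s>0$. The mean of a bounded random vector lies in the relative interior of the convex hull of its support, so $\pi^i-\bar\pi^i\in\cD_i$. Directions $\delta^i=(x^i,\alpha^i,\upsilon^i)\in\cD_i$ have two properties.
\begin{enumerate}
\item[(a)] \emph{If $\sum_i\upsilon^i=0$, then $x^i=0$ for all $i$.} For small $s$, both points $w^*\pm sx$ are feasible, with costs at most $f^*\pm s\sum_i\alpha^i$. One of them is therefore optimal, and (U) gives $x=0$.
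\item[(b)] \emph{If $x^i=0$, then $\upsilon^i_l=0$ for priced $l$.} Complementary slackness and $g(w^*)\le\bar q$ give $\bar q^i_l=g^i_l(w^{*i})$, so $\pm s\upsilon^i_l\ge0$.
\end{enumerate}
Any $m+1$ vectors of $\R^m$ are linearly dependent. By (a), at most $m$ of the spaces $\cD_i$ contain a direction with $x^i\neq0$. By (b), the priced slices of $y$ vanish outside these agents. This proves~\eqref{eq:exchange} with the constant $\tau_m$.

To obtain a positive constant also when $N\le m$, let $Y$ be the space of vectors $\upsilon$ that arise from $\prod_i\cD_i$ and whose network average vanishes in the unpriced slices. Then $y\in Y$. If $\upsilon\in Y$ and $\|\upsilon\|_L=0$, all blocks of $\upsilon$ are equal. Applying (a) to $(\delta^1,-\delta^2,0,\dots,0)$ gives $x^1=0$, and (b) then gives $\upsilon=0$. So $\|\cdot\|_L$ is a norm on $Y$. The space $Y$ depends on the limit law only through the set of priced constraints and the set of pairs $(i,l)$ with $\bar q^i_l=g^i_l(w^{*i})$. There are finitely many possibilities, so one positive constant serves for all limit laws.
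\end{proof}

\subsection{Convergence of the estimates}\label{sec:conv}

The two inequalities combine into a strict loss of energy.

\begin{proposition}\ttl{Decrease over a window}\label{pr:window}
Let Assumption~\ref{as:up} hold and let $\sigma_\infty<\sigma^*$. For every $\epsilon>0$ there is $H\ge1$ such that
\[
V_{t_0}\ge\epsilon\quad\Longrightarrow\quad V_{t_0+T}\le V_{t_0}-\gamma
\]
on every window with $T=\lceil H/\eta\rceil$, $\gamma\le H^{-2}$ and $\sigma\le\sigma_\infty+H^{-2}$.
\end{proposition}
\begin{proof}
Otherwise there is a violating window for each $H=1,2,\dots$. Take a limit law of this sequence. By Lemma~\ref{le:step}, throughout each window,
\[
V_t\ge V_{t_0+T}-CH\gamma\ge\epsilon-\gamma-CH\gamma.
\]
Since $H\gamma\to0$, the limit satisfies $\frac12\dist((w,z),\cX^*)^2\ge\epsilon$. On the other hand, \eqref{eq:balance} and~\eqref{eq:exchange} give $\omega=0$. Then~\eqref{eq:balance} gives $y=0$ and $\bar q=q^*$, so $g(w)\le p=q^*$. By Lemma~\ref{le:law}(iv), $(w,z)\in\cX^*$, a contradiction.
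\end{proof}

\begin{theorem}\ttl{Last-iterate convergence}\label{th:main}
Let Assumptions~\ref{as:net} and~\ref{as:up} hold. Consider regime (N), or regime (S) with $\sigma_1<\sigma^*$. Let $\|z_1\|\le R_1$ and $\eta_1<\bar\eta$ as in Lemma~\ref{le:bounded}, which is no restriction if $r<\infty$.
\begin{enumerate}
\item[(i)] If $b<a\le(1+b)/2$, then $\dist((w_t,z_t),\cX^*)\to0$. In particular, $f(w_t)\to f^*$ and the constraint violation of $w_t$ tends to zero.
\item[(ii)] If $a=b=0$, then for every $\epsilon>0$ there is $\eta_\epsilon>0$ such that $\limsup_tV_t\le2\epsilon$ along all these trajectories whenever $\eta_1\le\eta_\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $R$ from Lemma~\ref{le:bounded}. Fix $\epsilon>0$, and take $H$ from Proposition~\ref{pr:window}.

For (i), divide each sufficiently late epoch into windows of $\lceil H/\eta\rceil$ steps and one shorter remainder. Proposition~\ref{pr:window} applies to these windows. Within any window or remainder, $V$ rises by at most $CH\gamma$. Epoch $k$ has $\gamma=\gamma_12^{-(a-b)k}$ and, since $a<1$, contains at least $c\,\eta_12^{(1-a)k}/H$ windows. Because $2a-b\le1$, the sum of $\gamma$ over all windows diverges. Because $a>b$, its sum over the remainders converges.

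It follows that $V<\epsilon$ at the start of infinitely many windows. Given a late time $t$, consider the last such start not after $t$, and let $k$ be its epoch. All subsequent complete windows up to time $t$ decrease $V$, so
\[
V_t\le\epsilon+CH\sum_{j\ge k}\gamma_12^{-(a-b)j}.
\]
As $t\to\infty$ we have $k\to\infty$, so $\limsup_tV_t\le\epsilon$. This proves (i).

For (ii), divide the whole tail of the trajectory into windows. The same argument gives $\limsup_tV_t\le\epsilon+CH\gamma_1$ whenever $\gamma_1\le H^{-2}$.
\end{proof}

\begin{corollary}\ttl{Convergence of the C-SP-SG algorithm}\label{cor:original}
Consider~\eqref{eq:dyn} in regime (S) with $\eta_1=1$, $a=1/2$, $r<\infty$ and any $\sigma_1<1/\dmax$. If problem~\eqref{eq:problem} has a unique solution $w^*$ and $N\ge3m$, then $w_t\to w^*$ and $\dist(z^i_t,\Lambda^*)\to0$ from every initial condition. If instead each constraint involves at most a third of the agents, the estimates approach $\cX^*$.
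\end{corollary}
\begin{proof}
By Lemma~\ref{le:tau}, $\tau(S)\ge1/\dmax>\sigma_1$ whenever $|S|\le N/3$.
\end{proof}

\section{Application to distributed linear programming}

With a constant learning rate, Laplacian averaging leaves a permanent disagreement. For linear programs, we show that the resulting error is confined to the multipliers. The uniqueness hypotheses below hold for almost all costs and right-hand sides for which the Slater condition is satisfied.

\begin{theorem}\ttl{Exact linear convergence with a constant learning rate}\label{th:lp}
Let $f$ and $g$ be affine, let each $\cW_i$ be a polytope, and suppose that $\cW^*=\{w^*\}$ and $\Lambda^*=\{\lambda^*\}$. Let $L_t=L$. There are a threshold $\sigma^\circ>0$ with $\sigma^\circ\ge\tau_m$, and a vector $\xi^\circ$ with $L\xi^\circ=q^*$, such that the following holds. Fix $R_1>0$ and a constant consensus stepsize $\sigma<\min\{\sigma^\circ,1/\dmax\}$. For every sufficiently small constant learning rate $\eta$, each trajectory with $\|z_1\|\le R_1$ satisfies
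\[
\limsup_{t\to\infty}\Big(\|w_t-w^*\|+\big\|z_t-\one\otimes\lambda^*-\tfrac\eta\sigma\xi^\circ\big\|\Big)^{1/t}\le1-c\eta^2.
\]
\end{theorem}
\begin{proof}
We construct an equilibrium, identify the dynamics near it, and exhibit a Lyapunov function.

\emph{Step 1: the equilibrium.}
Let $A=\{l:\lambda^*_l>0\}$, and let $I$ be its complement. Let $\Phi=\prod_i\Phi_i$ be the face of $\cW$ on which $\cL(\cdot,\lambda^*)$ is minimal, and let $\cT=\prod_i\cT_i$ be its direction space. Every solvable linear program has a primal-dual solution in which each active inequality has a positive multiplier~\cite{GT}. By uniqueness, the constraints in $I$ are therefore slack at $w^*$, and $w^*$ lies in the relative interior of $\Phi$.

Let $B=(B_A,B_I)$ be the linear part of $g$, restricted to $\cT$. Put $\Gamma=(\Id-\Pi)B_A$, viewed as a map into the agreement space of the slices in $A$. This map is bijective. A nonzero vector in its kernel would give a second primal solution. A nonzero $\one\otimes\mu$ orthogonal to its range would make $\cL(\cdot,\lambda^*+s\mu)$ equal to $f^*$ on $\Phi$, and for small $s$ this would give a second dual solution.

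Thus $\dim\cT\le m$, and at most $m$ of the $\cT_i$ are nonzero. Also, if $\|B_Ax\|_L=0$, then $(x^1,-x^2,0,\dots,0)\in\ker\Gamma$, so $B_Ax=0$ and $x=0$. Hence there is $\kappa>0$ with $\kappa\ge\tau_m$ and
\begin{equation}\label{eq:kappa}
\|B_Ax\|_L^2\ge\kappa\|\Gamma x\|^2\qquad\text{for all }x\in\cT.
\end{equation}
Set $\sigma^\circ=\min\{\kappa,\sigma^*\}$.

The slack $s^*=q^*-g(w^*)\ge0$ vanishes in the slices $A$ and is nonzero in each slice of $I$. By~\eqref{eq:vi}, $L^+q^*_l$ attains its smallest entry at every agent where $s^*_l$ is positive. We obtain $\xi^\circ$ by adding an agreement vector to $L^+q^*$. Choose its slices in $I$ so that $\xi^\circ_I\ge0$ and $\ip{\xi^\circ}{s^*}=0$. Then choose its slices in $A$ so that $B^\top\xi^\circ=0$, which is possible because $\Gamma^\top$ is bijective. Put
\[
x_t=w_t-w^*,\qquad e_t=z_t-\one\otimes\lambda^*-\gamma\xi^\circ.
\]

\emph{Step 2: the eventual dynamics.}
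Fix a small $\epsilon>0$, independent of $\eta$. By Theorem~\ref{th:main}(ii), for small $\eta$ the trajectory eventually stays within $\epsilon$ of $(w^*,\one\otimes\lambda^*)$. The truncation and the sign constraints in $A$ are then inactive.

Near the origin, $\cW-w^*$ coincides with $\cT\oplus\mathcal K$ for a closed convex cone $\mathcal K\subset\cT^\perp$. The gradient of $\cL(\cdot,\lambda^*)$ is positive on $\mathcal K\setminus\{0\}$, so $\ip{d_t}{k}\ge c\|k\|$ on $\mathcal K$ if $\epsilon$ is small. The component $k_t$ of $x_t$ in $\mathcal K$ therefore satisfies
\[
\|k_{t+1}\|^2=\ip{k_{t+1}}{k_t-\eta d_t}\le\|k_{t+1}\|(\|k_t\|-c\eta),
\]
and vanishes after finitely many steps. From then on, $x_t\in\cT$ and
\begin{equation}\label{eq:local}
\begin{aligned}
x_{t+1}&=x_t-\eta B^\top e_t,\\
e^A_{t+1}&=\W e^A_t+\eta B_Ax_t,\\
e^I_{t+1}&=\big[\gamma\xi^\circ_I-\eta s^*_I+\W e^I_t+\eta B_Ix_t\big]_+-\gamma\xi^\circ_I.
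\end{aligned}
\end{equation}

Fix $l\in I$ and an agent $j$ with $s^{*j}_l>0$. Since $\xi^\circ_l$ vanishes where $s^*_l$ is positive, there is a constant $C_0$ such that, entrywise,
\[
|e_{t+1,l}|\le\big[\W|e_{t,l}|+C_0\epsilon\eta\one-\eta s^*_l\big]_+.
\]
Let $h$ be the vector of hitting times of $\{j\}$. Then $Lh=\one-N\one_j$, where $\one_j$ is the $j$th unit vector. We may assume $2NC_0\epsilon\le s^{*j}_l$. If $|e_{t,l}|\le2C_0\epsilon\gamma h+\nu\one$ with $\nu\ge0$, the same bound then holds at time $t+1$ with $[\nu-C_0\epsilon\eta]_+$ in place of $\nu$. Since $h_j=0$, eventually $e^j_{t,l}=0$.

Thus $e^I_t$ eventually lies in a fixed subspace that meets the agreement space only at zero. By~\eqref{eq:lap}, there is $\rho<1$ such that $\|\W e\|\le\rho\|e\|$ on this subspace and on the range of $\Pi$.

\emph{Step 3: a Lyapunov function.}
Define
\begin{gather*}
U_t=\tfrac12\|x_t\|^2+\tfrac12\|e_t\|^2,\qquad\bar e_t=(\Id-\Pi)e^A_t,\qquad\zeta_t=\Pi e^A_t-\gamma L^+B_Ax_t,\\
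\varphi_t=\|\zeta_t\|+\|e^I_{t+1}-e^I_t\|.
\end{gather*}
From~\eqref{eq:local}, $\zeta_{t+1}=\W\zeta_t+O(\eta^2\|e_t\|)$. Nonexpansiveness of $[\cdot]_+$ gives the corresponding bound for the increments of $e^I_t$. Hence
\begin{equation}\label{eq:fast}
\varphi_{t+1}\le\rho\varphi_t+C\eta^2\sqrt{U_t},\qquad\text{so}\qquad\varphi_{t+1}^2-\varphi_t^2\le-c\varphi_t^2+C\eta^4U_t.
\end{equation}
Since $[\gamma\xi^\circ_I-\eta s^*_I]_+=\gamma\xi^\circ_I$, firm nonexpansiveness gives
\begin{equation}\label{eq:firm}
\|e^I_{t+1}\|^2\le\ip{e^I_{t+1}}{\W e^I_t+\eta B_Ix_t}.
\end{equation}
In particular, $\|e^I_t\|-\varphi_t\le\rho\|e^I_t\|+C\eta\|x_t\|$, and therefore
\begin{equation}\label{eq:small}
\|e^I_t\|+\|\Pi e^A_t\|\le C(\eta\|x_t\|+\varphi_t).
\end{equation}

We now drop the time index, write $\Delta$ for the forward difference, and put $\mathcal R=\eta^3U+\eta\varphi\sqrt U+\varphi^2$. Note that $\Delta e^A=\eta\Gamma x-\sigma L\zeta$ and $\Delta\bar e=\eta\Gamma x$. Using~\eqref{eq:local}, \eqref{eq:firm} and~\eqref{eq:small}, we obtain
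\begin{align*}
\Delta\tfrac12\|x\|^2&=-\eta\ip{e}{Bx}+\tfrac12\eta^2\|\Gamma^\top\bar e\|^2+O(\mathcal R),\\
\Delta\tfrac12\|e^A\|^2&=\eta\ip{e^A}{B_Ax}-\tfrac{\eta^2}{\sigma}\|B_Ax\|_L^2+\tfrac12\eta^2\|\Gamma x\|^2+O(\mathcal R),\\
\Delta\tfrac12\|e^I\|^2&\le\ip{e^I+\Delta e^I}{\eta B_Ix-\sigma Le^I}\le\eta\ip{e^I}{B_Ix}+O(\mathcal R),\\
\Delta\big(\eta\ip{\bar e}{\Gamma x}\big)&=\eta^2\big(\|\Gamma x\|^2-\|\Gamma^\top\bar e\|^2\big)+O(\mathcal R).
\end{align*}
Let $\vartheta=\kappa/\sigma>1$ and $J=U+\frac\vartheta2\eta\ip{\bar e}{\Gamma x}+\varphi^2/\eta$. These four relations, \eqref{eq:kappa} and~\eqref{eq:fast} give
\[
\Delta J\le-\frac{\vartheta-1}{2}\eta^2\big(\|\Gamma x\|^2+\|\Gamma^\top\bar e\|^2\big)-\frac c\eta\varphi^2+C\mathcal R.
\]
By~\eqref{eq:small} and the bijectivity of $\Gamma$, the sum in parentheses is at least $cU-C\varphi^2$. Also, $2\eta\varphi\sqrt U\le\eta^{5/2}U+\eta^{-1/2}\varphi^2$. For small $\eta$ we conclude that $J\ge U/2$ and $\Delta J\le-c\eta^2J$.
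\end{proof}

\section{Counterexamples}

We now show that the main hypotheses cannot be relaxed. All the examples are linear programs on a fixed connected undirected graph.

\begin{proposition}\ttl{Sharpness}\label{pr:sharp}
\begin{enumerate}
\item[(i)] If $\tau_m<\sigma<1/\dmax$, there is a linear program with $m$ constraints and unique primal and dual solutions whose saddle point is an unstable equilibrium for every small constant $\eta$. Trajectories starting arbitrarily close to it leave a neighborhood that does not depend on $\eta$.
\item[(ii)] If $a>(1+b)/2$, there is a linear program satisfying both (U) and (P) on which, for every small $\eta_1$, some trajectory stays away from the saddle point.
\item[(iii)] Without Assumption~\ref{as:up}, convergence can fail for every choice of stepsizes.
\end{enumerate}
\end{proposition}
\begin{proof}
Given a set $S$ of $k\le m$ agents, choose linearly independent vectors $b_i\in\R^k$ for $i\in S$, and a positive $\lambda^*\in\R^k$ with $\|\lambda^*\|<r$. For $i\in S$ let
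\[
\cW_i=[-1,1],\qquad g^i(w^i)=b_iw^i,\qquad f^i(w^i)=-\ip{\lambda^*}{b_i}w^i.
\]
The other agents have $\cW_i=\{0\}$ and zero data. Further constraints with $g^i_l=-1$ may be added, and their multipliers stay at zero if started there. The unique saddle point is $(0,\lambda^*)$. In a fixed neighborhood of it, the dynamics is given by the first two lines of~\eqref{eq:local}, with $\xi^\circ=0$.

For (i), eliminating $e$ shows that $1+\eta\mu$ is an eigenvalue of this linear map whenever $\mu\neq0$ and
\[
\det\big(\mu^2\Id+\Gamma^\top\Gamma+\eta\mu B^\top(\eta\mu\,\Id+\sigma L)^{-1}\Pi B\big)=0,
\]
where the inverse is taken on the range of $\Pi$. Let $\Omega^2>0$ be a simple eigenvalue of $\Gamma^\top\Gamma$, with unit eigenvector $x$. The implicit function theorem gives a root $\mu=\mathrm i\Omega-\frac{\eta}{2\sigma}\|Bx\|_L^2+O(\eta^2)$, so
\begin{equation}\label{eq:eig}
|1+\eta\mu|^2=1+\eta^2\big(\Omega^2-\|Bx\|_L^2/\sigma\big)+O(\eta^3).
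\end{equation}
Let $S$ attain $\tau_m$, and let $y$ be the minimizer of Lemma~\ref{le:tau}. Consider first the parallel vectors $b_i=\sqrt{y_i}\,b_0$, with $\|b_0\|=1$. Then $\Gamma^\top\Gamma$ has the simple eigenvalue $1$, with eigenvector $x_i=\sqrt{y_i/N}$, and $\|Bx\|_L^2=\tau_m$. The coefficient of $\eta^2$ in~\eqref{eq:eig} is $1-\tau_m/\sigma>0$. It stays positive after a small perturbation that makes the $b_i$ independent. This proves (i).

For (ii), take $S=\{1\}$ and $b_1=1$, and start from $x_1=\epsilon$, $e_1=0$. Put $\varrho_t=\|(x_t,\bar e_t)\|$. While the dynamics is linear, \eqref{eq:mix} in the Appendix gives $\|\Pi e_t\|\le C\gamma_t\max_{s\le t}\varrho_s$. The map $(x,\bar e)\mapsto(x-\eta\Gamma^\top\bar e,\bar e+\eta\Gamma x)$ multiplies norms by $\sqrt{1+\eta^2/N}$. Hence
\[
|\varrho_{t+1}-\varrho_t|\le C\eta_t\gamma_t\max_{s\le t}\varrho_s.
\]
Here $\sum_t\eta_t\gamma_t=O(\eta_1^2)$. For small $\eta_1$ and $\epsilon$, induction shows that the dynamics stays linear and that $\epsilon/2\le\varrho_t\le2\epsilon$ for all $t$.

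For (iii), give every agent the data of agent $1$ in (ii), and the same initial state, different from $(0,\lambda^*)$. The agents remain identical, so each runs the centralized method. A step that ends in the interior of $[-1,1]\times\cZ$ multiplies the distance to $(0,\lambda^*)$ by $\sqrt{1+\eta_t^2}$. The state can therefore neither reach nor tend to $(0,\lambda^*)$, which is the only saddle point with identical decisions.
\end{proof}

On the complete graph with unit weights, $\tau_m=(N-m)/(Nm)$ for $m\le N$, and $\dmax=N-1$. Part (i) thus applies when $N=2m$, so stability for every admissible consensus stepsize requires more than two agents per constraint.

\section{Conclusions and ideas for future work}

We have shown that Laplacian averaging of the multipliers makes the Arrow--Hurwicz iterates converge, under uniqueness or partial participation and without strict convexity. Several questions remain. Theorem~\ref{th:main} gives no rate, and the stepsize $\sigma=\tau_m$ is not covered. Proposition~\ref{pr:sharp}(i) proves instability but does not describe the later behavior of the escaping trajectories. We also require the digraphs to have a time-average, whereas the bounds of~\cite{MC} on running averages allow arbitrary jointly connected sequences. Finally, we would like to extend the exchange argument of Proposition~\ref{pr:exchange} to semidefinite constraints and to problems with agreement on both primal and dual variables.

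\appendix

\begin{proof}[Proof of Lemma~\ref{le:bounded}]
We first bound products of the matrices $\W_t$. By Assumption~\ref{as:net}, there is $K$ such that $\sum_{s=t}^{t+K-1}\ip{x}{L_sx}\ge c\|x\|^2$ for all $t$ and all $x\perp\one$. Let $x_{s+1}=\W_sx_s$ with $x_t\perp\one$, and put $\mathcal E=\sum_{s=t}^{t+K-1}\ip{x_s}{L_sx_s}$. The first inequality in~\eqref{eq:lap} gives $\|x_s-x_t\|^2\le C\mathcal E$ on this block. Hence
\[
c\|x_t\|^2\le\sum_{s=t}^{t+K-1}\ip{x_t}{L_sx_t}\le C\mathcal E.
\]
The second inequality in~\eqref{eq:lap}, with $\sigma_{t+K}\ge c\sigma_t$, now gives $\|x_{t+K}\|^2\le(1-c\sigma_t)\|x_t\|^2$. Consequently,
\begin{equation}\label{eq:mix}
\|\W_{t-1}\cdots\W_s\Pi\|\le Ce^{-c\sigma_t(t-s)},\qquad
\sum_{s<t}\eta_s\|\W_{t-1}\cdots\W_{s+1}\Pi\|\le C\gamma_t.
\end{equation}
For the second bound, the terms with $s\ge t/2$ have $\eta_s\le C\eta_t$. The remaining terms sum to at most $Ct\eta_1e^{-ct^{1-b}}\le C\gamma_t$.

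Since $\W_t$ is stochastic, $\W_tz_t\in\cZ^N$. Hence $\|z_{t+1}-\W_tz_t\|\le\eta_tG$, where $G=\max_{\cW}\|g\|$. By~\eqref{eq:mix},
\[
\|\Pi z_t\|\le CR_1e^{-ct^{1-b}}+C\gamma_t.
\]
This proves the bound on the disagreement, and the whole lemma if $r<\infty$.

Let $r=\infty$ and $\eta_1\le1$, and allow constants to depend on $R_1$. Then $\|\Pi z_t\|\le C$, so the Slater condition gives $\ip{z_t}{g(\tilde w)}\le C-c\|z_t\|$. Put $\Theta_t=\frac12\|w_t-\tilde w\|^2+\frac12\|z_t\|^2$. Nonexpansiveness of the projections, $\|\W_t\|\le1$ and $\|d_t\|\le C(1+\|z_t\|)$ give
\begin{align*}
\Theta_{t+1}-\Theta_t&\le\eta_t\big(\phi(\tilde w,z_t)-\phi(w_t,z_t)+\ip{\W_tz_t}{g(w_t)}\big)+C\eta_t^2(1+\|z_t\|^2)\\
&\le\eta_t\big(C_1-c_1\|z_t\|+C_1\eta_t\|z_t\|^2\big)
\end{align*}
for some constants $c_1,C_1>0$. Let $R_0=2C_1/c_1$. Then $\Theta_{t+1}\le\Theta_t$ whenever $R_0\le\|z_t\|\le1/(R_0\eta_1)$, while $\|z_t\|\le R_0$ implies $\|z_{t+1}\|\le R_0+G$. Put
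\[
R_2^2=\operatorname{diam}(\cW)^2+\max\{R_1,R_0+G\}^2.
\]
If $\eta_1\le1/(R_0R_2)$, induction gives $\|z_t\|^2\le2\Theta_t\le R_2^2$ for all $t$.
\end{proof}

\end{document}
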